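\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the finite sample $L_2$ bound\\ for sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Marion, Mathews and
Schmidler for sequential Monte Carlo (SMC) with unbounded importance weights,
keeping their hypotheses and constants. The original argument couples the
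particles to an independent sample at every step. We instead multiply each run of
the algorithm by one explicit number in $[0,1]$, chosen so that the weighted law
of a resampled particle is at most twice its target. The induction then consists
of two first moment calculations. It needs only the warm-start mixing time that
appears in the theorem, and we show by example that this mixing time does not in
general allow a coupling to an independent sample.
\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) sampler carries $N$ particles along a sequence of
distributions $\mu_0,\ldots,\mu_S=\pi$ by alternating weighting, resampling and
Markov moves~\cite{Chopin,DDJ}. Resampling makes the particles dependent, and any
finite sample analysis has to deal with this dependence. Analyses based on the
stability of Feynman--Kac semigroups typically assume bounded
weights~\cite{Whiteley,Schweizer,LS}. Marion, Mathews and
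Schmidler~\cite[Theorem~1]{MMS} gave a bound that asks only for a second moment of
the weights and for mixing from a warm start, with $N$ logarithmic in $S$. Their
proof modifies the coupling argument of their paper~\cite{MMS23}. Le Fay, Chopin
and Vihola~\cite[Theorem~2.2]{LCV} restate the bound under the stronger hypothesis
of $\beta$-mixing and refer to the same argument. We know of no other proof.

In this paper we prove the theorem of~\cite{MMS} without comparing the joint law
of the particles to a product measure. Given the past, the particles at step $s$
are already independent draws from a random measure. It is therefore enough to
control that measure on one bounded test function per step, and to control the law
of a single particle. Both controls follow directly from the definition of the
mixing time. The proof uses no auxiliary particles, no lemmas on their
independence, and no conditioning on good events.

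Section~\ref{sec:bounds} states the theorem and describes the argument, and
Section~\ref{sec:compare} compares it with the coupling proof. The whole analysis
of the particle system is in Appendix~\ref{app:particles}. Together with
Hoeffding's inequality it gives the theorem up to a numerical factor in $N$. To
reach the exact constant of~\cite{MMS} we replace Hoeffding's inequality by a
sharper bound for independent variables, proved in Appendix~\ref{app:conc}.

\section{Sequential Monte Carlo error bounds}\label{sec:bounds}

We fix notation, recall the algorithm, and then state the results.

\subsection{Notation}

All distributions are defined on a measurable space $(\mathcal X,\mathcal B)$, and
all functions are measurable. We write $\mu(h)=\int h\,d\mu$ and
$x_+=\max\{x,0\}$. For measures, $\nu\le\mu$ means $\nu(B)\le\mu(B)$ for every
$B\in\mathcal B$. If $\eta$ is a random measure and $U\ge0$ is a random variable,
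then $\E[U\eta]$ denotes the measure $B\mapsto\E[U\eta(B)]$.

\paragraph{$L_2$ distance:}
For $\mu_s\ll\mu_{s-1}$, let $g_s:\mathcal X\to[0,\infty)$ be the density
$d\mu_s/d\mu_{s-1}$. The $L_2$ distance between the two distributions is
$\mu_{s-1}(g_s^2)$. It is at least $1$, since $\mu_{s-1}(g_s)=1$.

\paragraph{Mixing times:}
A probability measure $\nu$ is \emph{$2$-warm} for $\mu$ if
$\nu\le2\mu$.\footnote{In~\cite{MMS} the condition is written as
$\sup_B\nu(B)/\mu(B)=2$. The mixing time is the same. If $\nu=(1+k)\mu\le2\mu$ and
$\nu\ne\mu$, then one of the measures $(1\pm k/\|k\|_\infty)\mu$ satisfies this
equality, and after any number of transitions it is at least as far from $\mu$ as
$\nu$ is.}
For a kernel $K_s$ that preserves $\mu_s$, let $\tau_s(\delta,2)$ be the least $t$
such that $\sup_B|\nu K_s^t(B)-\mu_s(B)|\le\delta$ for all $2$-warm $\nu$. This
distance does not increase with $t$, so every $t\ge\tau_s(\delta,2)$ satisfies
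\begin{equation}\label{eq:mix}
  \nu(K_s^th)-\mu_s(h)\le\delta
  \qquad\text{for all $2$-warm $\nu$ and all }h:\mathcal X\to[0,1].
\end{equation}

\subsection{Sequential Monte Carlo}

The algorithm starts from independent draws $X_0^1,\ldots,X_0^N$ from $\mu_0$. At
step $s=1,\ldots,S$ it selects $N$ of the current particles independently, with
probabilities proportional to $g_s$. Each selected particle then makes $t$
transitions of $K_s$, independently of the others, which gives
$X_s^1,\ldots,X_s^N$. The output is $\hat f=N^{-1}\sum_{i=1}^Nf(X_S^i)$.

Put $\eta_0=\mu_0$ and, for $s\ge1$,
\begin{equation}\label{eq:eta}
  W_s=\frac1N\sum_{i=1}^Ng_s(X_{s-1}^i),\qquad
  \tilde\eta_s(B)=\frac1{NW_s}\sum_{i=1}^N(g_s\one_B)(X_{s-1}^i),\qquad
  \eta_s=\tilde\eta_sK_s^t .
\end{equation}
If $W_s=0$, any convention for $\tilde\eta_s$ will do. Let $\cG_s$ be the
$\sigma$-field generated by the particles of steps $0,\ldots,s-1$, with $\cG_0$
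trivial. We use only the following property of the algorithm:
\begin{equation}\label{eq:iid}
  \text{given $\cG_s$, the particles $X_s^1,\ldots,X_s^N$ are independent with
  law $\eta_s$.}
\end{equation}

\subsection{Error bounds for SMC}

The assumptions are those of~\cite{MMS}. For $s=1,\ldots,S$:
\begin{itemize}
\item[\textbf{AS1.}] $\mu_s\ll\mu_{s-1}$ and $\mu_{s-1}(g_s^2)\le\cE^{-1}<\infty$.
\item[\textbf{AS2.}] $K_s$ preserves $\mu_s$ and has warm mixing times
$\tau_s(\cdot,2)$.
\end{itemize}

\begin{theorem}[Error bound for SMC, {\cite[Theorem 1]{MMS}}]\label{thm:main}
Under AS1 and AS2, let $\epsilon>0$ and suppose that
\begin{enumerate}
\item $N\ge\log(128S)\cdot\max\big\{\frac{18}{\cE},\frac1{2\epsilon^2}\big\}$,
\item $t\ge\max_s\tau_s\big(\frac1{8NS},2\big)$.
\end{enumerate}
Then $\Pr\big(|\hat f-\pi(f)|\le\epsilon\big)\ge3/4$ for every $f$ with $|f|\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. It builds random numbers
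$1=U_0\ge U_1\ge\cdots\ge U_S\ge0$ with $\E[U_s\tilde\eta_s]\le2\mu_s$ and
$\E U_S$ close to $1$. If $r_s$ is the density of $\E[U_s\eta_s]$ with respect to
$\mu_s$, the recursion is
\begin{equation}\label{eq:U}
  U_{s+1}=U_s\cdot\min\{1,2W_{s+1}\}\cdot
  \prod_{i=1}^N\min\{1,1/r_s(X_s^i)\}.
\end{equation}
The product trims the weighted law of each particle down to at most $\mu_s$. The
middle factor cancels the denominator in~\eqref{eq:eta} at the price of a factor
$2$. Because of the trimming, these factors of $2$ do not accumulate.

Several ingredients are borrowed. The observation that a lower bound on the mean
weight makes the resampled particles warm is from~\cite[Lemma~3]{MMS23}, whose
approach was inspired by work of Lov\'asz and Vempala. Property~\eqref{eq:iid},
and multiplication by the mean weight to undo a normalization, are standard in
Feynman--Kac theory~\cite{DelMoral}; see also~\cite{HR} for bounds on expected
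particle measures. The factor $\min\{1,1/r_s\}$ is the usual acceptance
probability in a maximal coupling of two marginal laws. Marginal couplings are
also used in~\cite{LCV}, for waste-free SMC under a spectral gap. What we add is
the recursion~\eqref{eq:U}, and the use of~\eqref{eq:iid} and
Lemma~\ref{lem:mix}(b) to control the mean weight.

The same argument gives a bound for every $N$ and every mixing accuracy. Let
\begin{equation}\label{eq:Delta}
  \Delta=(S-1)\,(N+9/\cE)\,\delta+Se^{-N\cE/9}.
\end{equation}

\begin{theorem}[Error bound for general parameters]\label{thm:general}
Under AS1 and AS2, let $\epsilon,\delta>0$ and $t\ge\max_s\tau_s(\delta,2)$. Then
for every $f$ with $|f|\le1$,
\[
  \Pr\big(|\hat f-\pi(f)|>\epsilon\big)
  \le\Delta+12\delta/\epsilon+2e^{-N\epsilon^2/8}.
\]
In particular, condition 1 of Theorem~\ref{thm:main} may be replaced by
$N\ge\max\{18\log(128S)/\cE,\ 24/\epsilon^2\}$.
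\end{theorem}

\section{Comparison with the coupling argument}\label{sec:compare}

The proof in~\cite{MMS,MMS23} matches the particles, with high probability, to
independent draws from $\mu_s$, and ends by applying Hoeffding's inequality to
those draws. Two examples explain why we use neither step for
Theorem~\ref{thm:main}. They play no part in the proofs.

\subsection{Gaussian example}

Take $S=1$, $\mu_0=\mu_1=\mathcal N(0,I_d)$, $\delta=1/(8N)$ and
$K_1(x,\cdot)=\mathcal N(\delta x,(1-\delta^2)I_d)$. This kernel is reversible and
contracts mean-zero functions in $L_2(\mu_1)$ by the factor $\delta$. Hence $t=1$
satisfies condition 2 in every dimension.

Now fix $N$ and let $d\to\infty$. For two particles with the same parent,
$\langle X_1^i,X_1^j\rangle/d\to\delta^2$ in probability, while for two
independent draws from $\mu_1$ the limit is $0$. Some parent is selected twice
with probability $1-N!/N^N$. So under any coupling, the particles agree with an
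independent sample from $\mu_1$ with probability at most $N!/N^N+o(1)$.

Thus the coupling need not exist under AS1 and AS2. It does exist under the
$\beta$-mixing hypothesis of~\cite{LCV}, who distinguish the two notions of
mixing. Our proof shows that Theorem~\ref{thm:main} nevertheless holds as
originally stated.

\subsection{Independent particles}

If $K_S(x,\cdot)=\pi$ for all $x$, then $\hat f$ is a mean of independent
variables in $[-1,1]$. At $N=\log(128S)/(2\epsilon^2)$, Hoeffding's inequality
bounds the failure probability by $2(128S)^{-1/4}$, which is about $0.59$ when
$S=1$. Any proof of the stated constant therefore needs a sharper inequality for
independent variables. This is the only purpose of Appendix~\ref{app:conc}.

\section{Conclusion}

Theorem~\ref{thm:main} follows from the conditional independence built into the
algorithm and an upper bound on the weighted law of one particle. Approximate joint
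independence is not needed, and it can fail. Applications that verify only
warm-start mixing, such as the spectral gap and log-concave bounds in~\cite{MMS},
need no stronger mixing hypothesis. Theorem~\ref{thm:general} also removes the
factor $\log S$ from the $\epsilon^{-2}$ term. We have treated fixed paths only,
and not the separate result of~\cite{MMS} on adaptively selected paths.

\appendix

\section{Proof of Theorems}\label{app:proofs}

Throughout this appendix AS1 and AS2 hold and $t\ge\max_s\tau_s(\delta,2)$.

\subsection{The particle system}\label{app:particles}

The first lemma handles the Markov moves, and the second handles the weights.

\begin{lemma}\label{lem:mix}
Let $s\ge1$, and let $U$ be a random variable in $[0,1]$ with
$\E[U\tilde\eta_s]\le2\mu_s$. Then for every $h:\mathcal X\to[0,1]$,
\[
  \text{\rm(a)}\quad \E[U\eta_s(h)]\le\mu_s(h)+\delta,
  \qquad\qquad
  \text{\rm(b)}\quad \E\big[U\,|\eta_s(h)-\mu_s(h)|\big]\le3\delta .
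\]
\end{lemma}

\begin{proof}
The measure $\nu=\E[U\tilde\eta_s]$ has mass at most $1$, so some convex
combination of $\nu$ and $2\mu_s$ is a probability measure. That measure is
$2$-warm and dominates $\nu$. Applying~\eqref{eq:mix} to it gives (a).

For (b), put $u=K_s^th-\mu_s(h)$ and $k=\operatorname{sign}(u)\,d\nu/d\mu_s$. The
left side of (b) is $\E[U|\tilde\eta_s(u)|]\le\nu(|u|)=\mu_s(ku)$. Since $|k|\le2$
and $|\mu_s(k)|\le1$, the function $1+(k-\mu_s(k))/3$ is the density of a $2$-warm
probability measure. As $\mu_s(u)=0$, inequality~\eqref{eq:mix} for this measure
reads $\mu_s(ku)/3\le\delta$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $0\le s<S$, $\theta=2\cE/3$ and $h=1-e^{-\theta g_{s+1}}$. Then
\[
  \E\big[(1-2W_{s+1})_+\mid\cG_s\big]
  \le e^{-N\cE/9}+\frac3\cE\,|\eta_s(h)-\mu_s(h)| .
\]
\end{lemma}

\begin{proof}
We follow the usual lower tail argument for nonnegative
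variables~\cite{Maurer}. By~\eqref{eq:iid},
\[
  \E\big[e^{-N\theta W_{s+1}}\mid\cG_s\big]=(1-\eta_s(h))^N\le e^{-N\eta_s(h)} .
\]
Markov's inequality then gives $W_{s+1}\ge\eta_s(h)/\theta-1/6$ outside an event
of conditional probability at most $e^{-N\theta/6}=e^{-N\cE/9}$. By AS1 and
$1-e^{-x}\ge x-x^2/2$, we have $\mu_s(h)/\theta\ge1-\theta/(2\cE)=2/3$. So outside
that event $1-2W_{s+1}\le(2/\theta)\,|\eta_s(h)-\mu_s(h)|$, and on it
$1-2W_{s+1}\le1$.
\end{proof}

\begin{proposition}\label{prop:U}
There is a $\cG_S$-measurable $U_S\in[0,1]$ with $\E[U_S\tilde\eta_S]\le2\pi$ and
$\E[1-U_S]\le\Delta$.
\end{proposition}

\begin{proof}
Set $U_0=1$. Suppose that $U_s\in[0,1]$ is $\cG_s$-measurable and, if $s\ge1$,
that $\E[U_s\tilde\eta_s]\le2\mu_s$. Then (a) and (b) of Lemma~\ref{lem:mix} hold
for $U_s$. When $s=0$ they hold with $0$ in place of $\delta$, because
$\eta_0=\mu_0$.

By invariance $\E[U_s\eta_s]\le2\mu_s$, so this measure has a density $r_s$ with
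respect to $\mu_s$. Put $a_s=\min\{1,1/r_s\}$, with $1/0=\infty$, and define
$U_{s+1}$ by~\eqref{eq:U}. It lies in $[0,1]$ and is $\cG_{s+1}$-measurable.
By~\eqref{eq:iid},
\[
  \E[U_s\,v(X_s^i)]=\mu_s(r_sv)\qquad\text{for every $i$ and every function }v\ge0 .
\]

To bound $\E[U_{s+1}\tilde\eta_{s+1}]$, use $\min\{1,2W_{s+1}\}\le2W_{s+1}$ to
cancel the denominator in~\eqref{eq:eta}. In the $i$th term of the sum, keep only
the $i$th factor of the product in~\eqref{eq:U}. Since $r_sa_s\le1$,
\[
  \E[U_{s+1}\tilde\eta_{s+1}(B)]
  \le\frac2N\sum_{i=1}^N\E\big[U_s\,(a_sg_{s+1}\one_B)(X_s^i)\big]
  =2\mu_s(r_sa_sg_{s+1}\one_B)\le2\mu_{s+1}(B).
\]
This continues the induction.

To bound the mass lost, use $1-\prod_jc_j\le\sum_j(1-c_j)$ for $c_j\in[0,1]$, and
$r_s(1-a_s)=(r_s-1)_+$:
\[
  \E[U_s-U_{s+1}]
  \le N\mu_s\big((r_s-1)_+\big)+\E\big[U_s(1-2W_{s+1})_+\big]
  \le N\delta+\frac{9\delta}{\cE}+e^{-N\cE/9}.
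\]
Here the first term is bounded by (a) with $h=\one\{r_s>1\}$, and the second by
Lemma~\ref{lem:weights} and (b). Sum over $s=0,\ldots,S-1$. The terms in $\delta$
are absent for $s=0$, so the total is at most $\Delta$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}

Let $F=\{|\hat f-\pi(f)|>\epsilon\}$ and $b=\eta_S(f)-\pi(f)$.
Proposition~\ref{prop:U}, and Lemma~\ref{lem:mix}(b) with $h=(1+f)/2$, give
\begin{equation}\label{eq:reduce}
  \Pr(F)\le\Delta+\E\big[U_S\Pr(F\mid\cG_S)\big],
  \qquad\qquad \E\big[U_S|b|\big]\le6\delta .
\end{equation}
Given $\cG_S$, the estimator $\hat f$ is an average of $N$ independent,
identically distributed variables in $[-1,1]$ with mean $\pi(f)+b$. It remains to
insert a tail bound for such an average.

Write $L=\log(128S)>4.85$. If $N\ge18L/\cE$ and $\delta=1/(8NS)$, then $N\cE>87$.
Hence $N\ge88$, because $\cE\le1$, and
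\begin{equation}\label{eq:Deltanum}
  \Delta\le\frac{S-1}{8S}\Big(1+\frac9{87}\Big)+\frac{S}{(128S)^2}
  \le0.138-\frac{0.1379}{S}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Hoeffding's inequality~\cite{Hoeffding} says that such an average deviates from
its mean by more than $x$ with probability at most $2e^{-Nx^2/2}$. Take
$x=\epsilon/2$ and use $\one\{|b|>\epsilon/2\}\le2|b|/\epsilon$. This gives
$\Pr(F\mid\cG_S)\le2e^{-N\epsilon^2/8}+2|b|/\epsilon$, and the bound follows
from~\eqref{eq:reduce}. For the last assertion,
$N\epsilon\ge\sqrt{88\cdot24}>45$, so $12\delta/\epsilon<0.04/S$.
By~\eqref{eq:Deltanum}, $\Pr(F)\le0.138+2e^{-3}<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/(8NS)$. Condition 1 and $N\ge88$ give
\[
  N\epsilon\ge\sqrt{18L\cdot L/2}>14.5,\qquad
  y:=\frac{N\epsilon}{\sqrt{N+1}}\ge\sqrt{\frac{44L}{89}}>1.548,\qquad
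  \frac2{\sqrt{N+1}}\le0.212 .
\]
Let $\varphi$ be the standard normal density. Lemma~\ref{lem:tail} with
$c=\pi(f)$ yields
\[
  \Pr(F\mid\cG_S)\le G(y)+\frac{5|b|}{4\epsilon},
  \qquad G(y)=\frac{\varphi(y)+\varphi(y-0.212)}{y}.
\]
By~\eqref{eq:reduce} and~\eqref{eq:Deltanum},
\[
  \Pr(F)\le G(y)+\Delta+\frac{15}{16\,SN\epsilon}\le G(y)+0.138-\frac{0.073}S .
\]
Since $G$ decreases on $[1,\infty)$, four evaluations cover all $S$:
\[
\begin{array}{r|cccc}
  S                 & 1     & 2     & 3,\,4 & \ge5\\ \hline
  y\ge              & 1.548 & 1.655 & 1.715 & 1.787\\
  G(y)\le           & 0.184 & 0.147 & 0.129 & 0.110\\
  0.138-0.073/S\le  & 0.065 & 0.102 & 0.120 & 0.138
\end{array}
\]
In every column the last two entries sum to less than $1/4$.
\end{proof}

\section{Concentration Results}\label{app:conc}

The next lemma concerns independent variables only. It improves Hoeffding's
inequality by a factor of order $1/y$. Improvements of this kind are due to
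Talagrand~\cite{Talagrand} and Bentkus~\cite{Bentkus}, among others. We need small
explicit constants, and obtain them from Cram\'er's exponential tilting and de
Moivre's formula for the mean deviation of the binomial distribution~\cite{DZ}.

\begin{lemma}\label{lem:tail}
Let $Y_1,\ldots,Y_N$ be independent and identically distributed in $[-1,1]$, with
mean $m$ and sum $T$. Put $n=N+1$ and $y=N\epsilon/\sqrt n$, and suppose that
$y-2/\sqrt n\ge1$. Then for every real $c$,
\[
  \Pr\big(|T/N-c|>\epsilon\big)
  \le\frac{\varphi(y)+\varphi(y-2/\sqrt n)}{y}+\frac{5|m-c|}{4\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $\psi(z)=\sqrt n\,\varphi(z_+/\sqrt n)$. The first two steps show that, for
every real $x$,
\begin{equation}\label{eq:cov}
  C(x):=\Cov\big(T,\one\{T>x\}\big)\le\psi(x-1-nm).
\end{equation}

\emph{Step 1: $C(x)\le\sqrt{n/(2\pi)}$.}
We may assume $|m|<1$, since otherwise $T$ is constant. We have
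$C(x)\le\E(T-Nm)_+$. By convexity, the right side does not decrease when each
$Y_i$ is replaced by a $\pm1$ variable with the same mean. Hence
$C(x)\le2\E(Z-Np)_+$, where $Z$ is binomial with parameters $N$ and $p=(1+m)/2$.

With $d_i=i(1-p)\Pr(Z=i)$ we have $(i-Np)\Pr(Z=i)=d_i-d_{i+1}$. Summing over
$i\ge j:=\lfloor Np\rfloor+1$ gives
\[
  \E(Z-Np)_+=d_j=\frac{j(n-j)}n\binom njp^j(1-p)^{n-j}
  \le\sqrt{\frac{j(n-j)}{2\pi n}}\le\frac12\sqrt{\frac n{2\pi}} .
\]
For the first inequality, note that $p^j(1-p)^{n-j}$ is largest at $p=j/n$, and
apply Stirling's formula in the form $k!=\sqrt{2\pi k}\,(k/e)^ke^{\xi_k}$ with
$\xi_k$ positive and decreasing~\cite{Robbins}.

\emph{Step 2: tilting.}
Let $Y_0$ be a further independent copy of $Y_1$, and let $R=Y_2+\cdots+Y_N$. By
symmetry $C(x)=N\E[(Y_1-Y_0)\one\{R+Y_1>x\}]$. Exchanging $Y_0$ and $Y_1$ shows
that the event where both $R+Y_0$ and $R+Y_1$ exceed $x$ contributes zero. So
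\begin{equation}\label{eq:pair}
  C(x)=N\E\big[(Y_1-Y_0)\,\one\{R+Y_0\le x<R+Y_1\}\big].
\end{equation}
The integrand is nonnegative, and it vanishes unless $Y_0+\cdots+Y_N>x-1$.

For $\theta\ge0$ let $M=\E e^{\theta Y_1}$. Let $C_\theta(x)$ be the value of
$C(x)$ when the law of each $Y_i$ is reweighted by $e^{\theta Y_i}/M$.
Identity~\eqref{eq:pair} and Step 1 apply to the reweighted law as well. Changing
measure in~\eqref{eq:pair} therefore gives
\[
  C(x)\le M^ne^{-\theta(x-1)}\,C_\theta(x)
  \le\sqrt{\frac n{2\pi}}\,\exp\Big(-\theta(x-1-nm)+\frac{n\theta^2}2\Big),
\]
where we used Hoeffding's lemma $M\le e^{\theta m+\theta^2/2}$~\cite{Hoeffding}.
The choice $\theta=(x-1-nm)_+/n$ proves~\eqref{eq:cov}.

\emph{Step 3: the two tails.}
Let $b=m-c$ and $A_\pm=\{\pm(T-Nc)>N\epsilon\}$. By~\eqref{eq:cov} with
$x=N(c+\epsilon)$,
\[
  N\epsilon\Pr(A_+)\le\E\big[(T-Nc)\one_{A_+}\big]
  \le\psi(N\epsilon-1-m-Nb)+N|b|\Pr(A_+).
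\]
Replacing $Y_i$ by $-Y_i$ and $c$ by $-c$ gives the same bound for $A_-$, with the
signs of $m$ and $b$ reversed.

The function $\psi$ is nonincreasing, and its Lipschitz constant is
$\varphi(1)<1/4$. So the shifts $\mp Nb$ raise at most one of the two values of
$\psi$, and by at most $N|b|/4$. Adding the two bounds,
\[
  N\epsilon\Pr(A_+\cup A_-)
  \le\psi(N\epsilon-1-m)+\psi(N\epsilon-1+m)+\tfrac54N|b| .
\]
Finally, $\psi$ is convex on $[\sqrt n,\infty)$, and $N\epsilon-2\ge\sqrt n$ by
hypothesis. As a function of $m\in[-1,1]$, the sum of the first two terms is
therefore largest at $m=\pm1$, where it equals $\psi(N\epsilon)+\psi(N\epsilon-2)$.
Dividing by $N\epsilon$ completes the proof.
\end{proof}

\end{document}
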